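# The Optimal Rate of Distributed Convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## I. Abstract

Sequential and parallel versions of the distributed Alternating Direction Method of Multipliers (ADMM) come with $O(1/k)$ bounds. These bounds do not say how fast a given network can optimize, or what is lost when the sequential order is given up. This paper answers both questions for Lipschitz convex costs. Let $a(t)$ be the smallest error with which the agents can estimate the average of their vectors within time $t$. We prove that the minimax optimization error at time $T$ is, up to absolute constants, the mean of $a(0),\dots,a(T-1)$. This holds for every horizon and every strongly connected network, with arbitrary link delays and computation times. The lower bound covers all randomized algorithms with subgradient and proximal access, and a multi-rate method with ADMM-type local steps attains it. We deduce a bound of sharp order on the advantage of sequential updates. We also construct networks on which all large groups of agents are adjacent, yet optimization is arbitrarily slow.

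## II. Introduction

Sensor networks, power grids and distributed learning systems often require $n$ agents to solve the distributed optimization problem

$$\min_{x\in\mathbb R^N}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ has access to the convex cost $f_i$. Subgradient methods [3] combine cheap local steps with averaging. Dual methods such as ADMM [4] solve a local subproblem at each step and typically need fewer rounds.

Wei and Ozdaglar [2] gave a distributed ADMM in which the agents update in a fixed order. To remove the resulting waiting time, Liu, Guo, Wang and Wu [1] made the updates parallel, using older iterates and extra proximal terms. Both papers report an $O(1/k)$ rate for averaged iterates. The effect of the network and of the schedule is hidden in the constant.

Complexity theory determines this constant only in part. Arjevani and Shamir [5] showed that $\Omega(1/\varepsilon)$ rounds are needed for accuracy $\varepsilon$. The closest work is that of Scaman, Bach, Bubeck, Lee and Massoulié [6]. For Lipschitz local costs they achieve $O(1/(\varepsilon\sqrt\gamma))$ rounds, where $\gamma$ is the eigengap of a gossip matrix. For each $\gamma$ they exhibit *one* network on which this is optimal, but on other networks it can be far from optimal. Their bound in terms of the diameter assumes only that $F$ is Lipschitz, which allows much steeper local costs. For unequal speeds, upper bounds appear in [7], [9], and time complexities for stochastic gradients appear in [8]. To our knowledge, the optimal rate for Lipschitz local costs on an arbitrary given network has not been determined.

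The contributions of this paper are the following.

1) **The optimal rate (Theorem 1).** For $L$-Lipschitz costs and a minimizer of norm at most $R$, the minimax error at time $T$ satisfies
$$\mathcal E(T)\asymp\frac{LR}{T}\sum_{t=0}^{T-1}a(t)$$
on every network and for every $T\ge1$. The constants are absolute, and each $a(t)$ is the value of a semidefinite program.

2) **The price of parallelism (Theorem 2).** Replacing sequential sweeps by parallel rounds increases the optimal error by a factor $O(c)$, where $c$ measures how unevenly the order orients the cycles of the graph. On trees $c=2$ for every order. On the ring the factor can be of order $c=n$.

3) **An obstruction other than distance (Theorem 3).** The lower bounds in [5], [6] split a hard function between two separated groups of agents. Such arguments can miss the true error by an arbitrarily large factor.

Section III sets up the model, and Section IV gives the algorithm. Section V proves Theorems 1 and 2. Section VI treats examples and proves Theorem 3.

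*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^{\rm T}/n$. For a family indexed by the agents, $\bar u=\frac1n\sum_iu_i$. The conjugate of $f$ is $f^*$. The symbol $\asymp$ means equality up to absolute constant factors.

## III. Problem Statement

### A. Networks and algorithms

**Assumption 1.** Each $f_i:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$.

In a *call*, agent $i$ submits a point $x$ and a number $\gamma>0$. It receives $f_i(x)$, a subgradient at $x$, and the proximal point $\arg\min_y\{f_i(y)+\|y-x\|^2/(2\gamma)\}$. The choice of subgradient is part of the instance.

Calls start at nonnegative integer times. A call occupies agent $j$ for $\tau_j$ time units, after which $j$ knows the answer and may call again. If the call starts at time $t$, its query and answer are known to agent $i\ne j$ from time $t+d_{ij}$ on.

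**Assumption 2.** There are $n\ge2$ agents. The $d_{ij}$ and $\tau_j$ are nonnegative integers with $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. For $i\neq j$,
$$d_{ij}+d_{ji}\ge1,\qquad 1\le\tau_j\le\max\{1,d_{ij}\}.$$

Write $j\prec i$ if $j\ne i$ and $d_{ij}=0$. This is a strict partial order, so simultaneous calls cannot depend on each other cyclically.

An *algorithm* is any measurable rule by which each agent chooses its calls, and its output $\hat x_i$ at time $T$, from what it knows and from a shared random seed. The rule may depend on the network and on $T,L,R$. Message sizes are not limited. The minimax error is

$$\mathcal E(T)=\sup_N\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\frac1n\sum_{i=1}^n\big(F(\hat x_i)-F(x^*)\big).$$

By rescaling, $\mathcal E(T)$ is proportional to $LR$. We take $L=R=1$ in the algorithm and in all proofs.

### B. Parallel, sequential and wall-clock schedules

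The model contains three cases of interest.

- **Parallel rounds** on a connected graph. Here $\tau_j=1$ and $d^{\rm par}_{ij}$ is the graph distance. This covers the algorithm of [1].
- **Sequential sweeps** in the order $1,\dots,n$. Call a step to a neighbor of smaller index a *descent*. Here $\tau_j=1$ and $d^{\rm seq}_{ij}$ is the least number of descents on a walk from $j$ to $i$. One time unit is a whole sweep. This covers the algorithm of [2].
- **Wall-clock time** on a strongly connected directed graph. Here the $\tau_j\ge1$ are arbitrary, and $d_{ij}=\tau_j+\ell_{ij}$ for $i\neq j$, where $\ell_{ij}$ is the least total latency of a path from $j$ to $i$.

### C. The averaging error

Let $\mathcal W_t$ be the space of real $n\times n$ matrices with $W_{ij}=0$ whenever $d_{ij}>t$. Define

$$\|M\|_{\rm av}=\max_{\|u_j\|\le1}\frac1n\sum_i\Big\|\sum_jM_{ij}u_j\Big\|,\qquad a(t)=\min_{W\in\mathcal W_t}\|W-J\|_{\rm av},$$

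where the $u_j$ range over Euclidean vectors of any dimension. Thus $a(t)$ is the worst-case mean error of the best linear estimates of $\bar u$ available at time $t$. It is nonincreasing, is at most $1$, and vanishes for $t\ge\max d_{ij}$.

Let $\mathcal Z$ be the set of matrices $Z_{ij}=\langle v_i,u_j\rangle$ with $\|v_i\|,\|u_j\|\le1$. This set is compact, convex and closed under negation. With $[M,Z]=\frac1n\sum_{ij}M_{ij}Z_{ij}$ we have $\|M\|_{\rm av}=\max_{Z\in\mathcal Z}[M,Z]\le\|M\|$.

**Lemma 1.** *Let $t\ge0$ be an integer.*

*(a) There are vectors $u_j,v_i$ of norm at most $1$ such that $\langle v_i,u_j\rangle=0$ whenever $d_{ij}\le t$, and $\langle\bar v,\bar u\rangle=a(t)$.*

*(b) Setting to zero the rows and columns of $W$ that belong to a fraction $\delta$ of the agents increases $\|W-J\|_{\rm av}$ by at most $2\delta$.*

*(c) If $\phi_i-\phi_j\le d_{ij}$ for all $i,j$, and $\mu$ is a median of $\phi$, then $\#\{i:|\phi_i-\mu|>t\}\le4n\,a(t)$.*

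*(d) $\#\{j:\tau_j>t\}\le6n\,a(t)$. In particular $a(0)\ge1/6$.*

*Proof.* By the minimax theorem, $a(t)$ is the maximum of $[J,Z]$ over those $Z\in\mathcal Z$ that vanish wherever $d_{ij}\le t$. This is a semidefinite program, and it gives (a). Taking $u,v$ to be indicator functions shows that

$$a(t)\ge|A||B|/n^2\quad\text{if }d_{ij}>t\text{ for all }i\in A,\ j\in B.\tag{2}$$

For (b), let $D$ be the diagonal projection onto the remaining agents. Then $\|D(W-J)D\|_{\rm av}\le\|W-J\|_{\rm av}$ and $\|DJD-J\|_{\rm av}\le1-(1-\delta)^2$.

For (c), apply (2) to $A=\{\phi>\mu+t\}$, $B=\{\phi\le\mu\}$, and to $A=\{\phi\ge\mu\}$, $B=\{\phi<\mu-t\}$.

For (d) with $t=0$, let $A$ be the first $\lfloor n/2\rfloor$ agents in a linear extension of $\prec$, and let $B$ be the rest. For $t\ge1$, put $S=\{j:\tau_j>t\}$. Take $B\subseteq S$ of size $\min\{|S|,\lfloor n/2\rfloor\}\ge|S|/3$, and let $A$ be its complement. In both cases (2) applies. ∎

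**Remark 1.** Nonlinear or randomized rules cannot average better than $a(t)$. Give agent $j$ the vector $Uu_j$, where $u_j$ is from (a) and $U$ is a uniformly random orthogonal matrix. Composing $U$ with the reflection along $v_i$ changes nothing that agent $i$ sees, but moves the average by at least $2\langle v_i,\bar u\rangle$.

## IV. A Distributed Multi-Rate Algorithm

Fix the horizon $T\ge1$ and define

$$\Lambda=\sum_{t=0}^{T-1}a(t),\qquad h=\min\{t\ge1:a(t)\le1/256\},$$

$$s=\max\Big\{\frac1n\sum_i|\phi_i-\bar\phi|:\ \phi\in[0,T]^n,\ \ \phi_i-\phi_j\le d_{ij}\text{ for all }i,j\Big\}.$$

The number $s$ is a directed, truncated, first-moment form of the spread constant of [13].

The algorithm rests on a decomposition of the network. After each agent is charged a personal delay $r_i$, averaging becomes geometrically accurate on the time scale $h$. This is related in spirit to the exhaustion of asymptotic expanders by expanders [12].

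**Lemma 2.** *There are integers $r_i\ge0$ and matrices $W_0=0,W_1,W_2,\dots$ such that*

$$(W_m)_{ij}=0\ \text{ if }\ d_{ij}>r_i+mh+r_j,\qquad\|W_m-J\|\le13\cdot3^{-m},\qquad\frac1n\sum_i\min\{r_i,T\}\le4s.$$

*Proof.* Take $W\in\mathcal W_h$ with $\|W-J\|_{\rm av}\le1/256$. Semidefinite duality for $\max_{Z\in\mathcal Z}[W-J,Z]$ gives $\alpha_i,\beta_i\ge0$ with $\bar\alpha+\bar\beta\le1/128$ and
$$2y^{\rm T}(W-J)x\le\sum_i\alpha_iy_i^2+\sum_j\beta_jx_j^2\quad\text{for all }x,y\in\mathbb R^n.$$
The set $C_0=\{i:\alpha_i+\beta_i\le1/32\}$ has size $n_0\ge3n/4$. The principal submatrix of $W-J$ on $C_0$ has spectral norm at most $1/32$. Let $M$ be $n/n_0$ times the corresponding submatrix of $W$, and let $J_0$ be the averaging projection on $C_0$. Then $\|M-J_0\|\le1/24$.

The circles of radius $1/4$ about $0$ and $1$ enclose the spectrum of $M$. On them the resolvents of $J_0$ and $M$ have norms at most $4$ and $5$. Hence the Riesz projection $\Pi$ of $M$ for the circle about $1$ satisfies $\|\Pi-J_0\|\le\frac14\cdot4\cdot\frac1{24}\cdot5<\frac14$. So $\Pi$ is real of rank one, and its eigenvalue $\theta$ is real and at least $3/4$. Integration over the other circle gives
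$$\|\theta^{-m}M^m-\Pi\|\le\tfrac54\,3^{-m}.$$
Write $\Pi=uv^{\rm T}/\omega$, where $u=\Pi\mathbf 1$, $v=\Pi^{\rm T}\mathbf 1$ and $\omega=\mathbf 1^{\rm T}\Pi\mathbf 1\in[\frac34n_0,\frac54n_0]$. Both $\|u-\mathbf 1\|^2$ and $\|v-\mathbf 1\|^2$ are at most $n_0/16$. Therefore $C=\{i:u_i\ge\frac12\}$ and $C'=\{j:v_j\ge\frac12\}$ each have at least $\frac34n_0\ge n/2$ elements.

We now attach every agent to these sets. The cost $\min\{d_{ij},T\}$ obeys the triangle inequality. By Kantorovich duality, the cheapest coupling of a uniform agent $i$ with a uniform $j\in C$ has cost $\bar\phi-|C|^{-1}\sum_{j\in C}\phi_j$ for some $\phi$ admissible in the definition of $s$. This cost is at most $2s$.

Multiplied by $n$, the coupling is a fractional assignment with load at most $2$ on each element of $C$. The polytope of such assignments is integral. So there is a map $\pi$ into $C$, at most two-to-one, with $\frac1n\sum_i\min\{d_{i,\pi(i)},T\}\le2s$. In the same way there is such a map $\pi'$ into $C'$ with $\frac1n\sum_j\min\{d_{\pi'(j),j},T\}\le2s$.

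Set $r_i=\max\{d_{i,\pi(i)},d_{\pi'(i),i}\}$ and, for $m\ge1$,
$$(W_m)_{ij}=\frac{\omega}{n}\cdot\frac{(\theta^{-m}M^m)_{\pi(i),\pi'(j)}}{u_{\pi(i)}\,v_{\pi'(j)}}.$$
The support condition follows from the triangle inequality. Replacing $\theta^{-m}M^m$ by $\Pi$ in this formula gives $J$. Selecting and rescaling the rows multiplies the spectral norm by at most $\sqrt8$, and likewise for the columns. Thus $\|W_m-J\|\le\frac54\cdot8\cdot\frac54\cdot3^{-m}$. ∎

If $T<2h$, all agents output $0$. Otherwise let $K$ be the power of two with $2Kh\le T<4Kh$. Let $p_i$ be the least element of $\{1,2,4,\dots\}$ that is at least $\max\{r_i,\tau_i\}/h$, capped at $K$. The *windows* of agent $i$ are the index sets $\{wp_i,\dots,(w+1)p_i-1\}$ with $0\le w<K/p_i$.

Put $\Delta_m=W_m-W_{m-1}$, $\rho=100$ and $\sigma=1/200$. All sequences vanish at negative indices. For $0\le k<K$ the updating rules are

$$\tilde\lambda_j^k=2\lambda_j^{k-3p_j}-\lambda_j^{k-6p_j},\tag{3}$$

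$$g_i^k=\sum_{m\ge1}\sum_j(\Delta_m)_{ij}\big(4\tilde\lambda_j^{k-m}-6\tilde\lambda_j^{k-2m}+4\tilde\lambda_j^{k-3m}-\tilde\lambda_j^{k-4m}\big),\tag{4}$$

$$x_i^k=\arg\min_x\Big\{\langle g_i^k,x\rangle+\frac\rho2\|x-x_i^{k-1}\|^2+\frac{\rho}{2n}\sum_j\|x-x_i^{k-3p_j}\|^2\Big\}.\tag{5}$$

The dual variable $\lambda_i^k$ is constant on each window of agent $i$. Let $\lambda^-$ be its value on the previous window, and let $x^{\rm w}$ be the mean of $x_i^k$ over the current one. Its value $\lambda^+$ on the current window comes from one ADMM step, which costs one call:

$$x^+=\arg\min_x\Big\{f_i(x)-\langle\lambda^-,x\rangle+\frac\sigma2\|x-x^{\rm w}\|^2\Big\},\qquad\lambda^+=\lambda^--\sigma(x^+-x^{\rm w}).\tag{6}$$

**Algorithm 1.**

1. An agent with $p_i=K$ is *idle*. It makes no call and outputs $0$.
2. Every other agent $i$ computes $x_i^k$ from (3)–(5) at time $(k+p_i)h$.
3. It starts the call (6) for window $w$ at time $(w+2)p_ih$.
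4. It outputs $\hat x_i=\frac1K\sum_{k<K}x_i^k$.

This schedule is feasible. A value $\lambda_j^{l}$ that enters $g_i^k$ through $\Delta_m$ has $l\le k-m-3p_j$. If $j$ is idle, then $l<0$ and the value is zero. Otherwise its call starts by time $(l+2p_j)h\le(k-m-p_j)h$. By Lemma 2 it reaches a non-idle agent $i$ within $(p_i+m+p_j)h$ more units, hence by time $(k+p_i)h\le T$. The calls of agent $i$ are $p_ih\ge\tau_i$ apart, which also covers the case $j=i$.

For the analysis we define the sequences of idle agents by (3)–(6) too. They influence no other agent.

**Remark 2.** The lagged extrapolation (3) and the mixture of proximal terms in (5) follow the multi-timescale version [9] of the Chambolle–Pock method [10]. Rule (4) is a form of higher-order dynamic average consensus [11], built here from Lemma 2. It requires neither symmetric links nor nonnegative weights.

## V. Convergence Analysis

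We first compare the network parameters with $\Lambda$, then prove the upper and lower bounds.

**Lemma 3.** *We have*
$$\min\{h,T\}\le256\Lambda,\qquad s\le8\Lambda,\qquad\frac1n\sum_i\min\{\tau_i,T\}\le6\Lambda,\qquad\Lambda\le12\min\{h,T\}+24s.$$

*Proof.* The first bound holds because $a(t)>1/256$ for $0\le t<h$. Summing Lemma 1(c) over $t<T$ gives $\frac1n\sum_i|\phi_i-\mu|\le4\Lambda$ for admissible $\phi$, and the second bound follows. Summing Lemma 1(d) gives the third.

The last bound is trivial if $h\ge T$. Otherwise, given $t$, take $m=\lfloor t/(3h)\rfloor$ and set to zero the rows and columns of $W_m$ with $3r_i>t$. The result lies in $\mathcal W_t$, so Lemma 1(b) gives
$$a(t)\le\min\{1,13\cdot3^{-m}\}+\tfrac2n\#\{i:3r_i>t\}.$$
Over $t<T$, the first term sums to at most $12h$. The second sums to $\frac2n\sum_i\min\{3r_i,T\}\le24s$. ∎

**Lemma 4.** *Let $T\ge2h$ and $P=\frac1n\sum_ip_i$. The error of Algorithm 1 is at most $407P/K$.*

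*Proof.* Sums over $k$ run over $0\le k<K$ unless stated otherwise. Put
$$Y=\frac1n\sum_ip_i\sum_k\|\lambda_i^k-\lambda_i^{k-1}\|^2.$$
In (6) we have $\lambda^+\in\partial f_i(x^+)$, so $\|\lambda_i^k\|\le1$. Let $y^k$ be the sequence generated by (5) when $g_i^k$ is replaced by the exact average of the $\tilde\lambda_j^k$. That is,

$$\frac1n\sum_j\tilde\lambda_j^k+\rho(y^k-y^{k-1})+\frac\rho n\sum_j(y^k-y^{k-3p_j})=0.\tag{7}$$

Let $\hat y=\frac1K\sum_ky^k$.

*Step 1: the tracking error.* Identify sequences with power series in $z$, modulo $z^K$. Put $\psi(z)=\rho(1-z)+\frac\rho n\sum_j(1-z^{3p_j})$. Since $\sum_m\Delta_m=J$, equations (4), (5) and (7) give
$$(x_i-y)_{i=1}^n=\psi(z)^{-1}\sum_m\Delta_m(1-z^m)^4\,\tilde\lambda .$$
Hence $x_i^k-y^k=b_i^k-b_i^{k-1}$, where
$$b=G(z)(1-z)\tilde\lambda,\qquad G(z)=\frac{(1-z)^2}{\psi(z)}\sum_m\Delta_m\Big(\frac{1-z^m}{1-z}\Big)^4 .$$
For $|z|<1$ we have $\operatorname{Re}\psi(z)\ge\rho\operatorname{Re}(1-z)\ge\frac\rho2|1-z|^2$. Also $\sum_mm^4\|\Delta_m\|\le52\sum_mm^43^{-m}=780$. So $G$ is analytic on the unit disc and $\|G(z)\|\le15.6$ there. Rule (3) multiplies $\ell_2$ norms by at most $3$. Parseval's identity and causality give

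$$\Big(\frac1n\sum_i\sum_k\|b_i^k\|^2\Big)^{1/2}\le47\sqrt Y.\tag{8}$$

*Step 2: the dual updates.* In (6), $x^+=x^{\rm w}+(\lambda^--\lambda^+)/\sigma$ lies in $\partial f_i^*(\lambda^+)$. Thus, for every $\lambda$,
$$\langle\lambda-\lambda^+,x^{\rm w}\rangle-f_i^*(\lambda)+f_i^*(\lambda^+)\le\frac{\|\lambda-\lambda^-\|^2-\|\lambda-\lambda^+\|^2-\|\lambda^+-\lambda^-\|^2}{2\sigma}.$$
Take $\lambda=\lambda_i\in\partial f_i(\hat y)$, multiply by $p_i/n$, and sum over windows and agents. Use $\langle\lambda_i,\hat y\rangle-f_i^*(\lambda_i)=f_i(\hat y)$ and $f_i^*(\lambda_i^k)\ge\langle\lambda_i^k,x^*\rangle-f_i(x^*)$. This yields

$$K\big(F(\hat y)-F(x^*)\big)\le100(P-Y)+S_1+S_2,\tag{9}$$

where
$$S_1=\frac1n\sum_{i,k}\langle\lambda_i^k,y^k-x^*\rangle,\qquad S_2=\frac1n\sum_{i,k}\langle\lambda_i^k-\lambda_i,b_i^k-b_i^{k-1}\rangle .$$

*Step 3: the primal updates.* For this step, set $y^k=x^*$ for $k\ge K$. For a lag $l\ge1$ let $V_l=\sum_{k\ge0}\|y^k-y^{k-l}\|^2$. Telescoping gives

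$$\sum_k\langle y^{k-l}-y^k,y^k-x^*\rangle=\tfrac12\big(l\|x^*\|^2-V_l\big).\tag{10}$$

Let $\delta_i^k=\lambda_i^k-\lambda_i^{k-3p_i}$. Then $\lambda_i^k-\tilde\lambda_i^k=\delta_i^k-\delta_i^{k-3p_i}$, so
$$\sum_k\langle\lambda_i^k-\tilde\lambda_i^k,y^k-x^*\rangle=\sum_k\langle\delta_i^k,y^k-y^{k+3p_i}\rangle\le\frac1{2\rho}\sum_k\|\delta_i^k\|^2+\frac\rho2V_{3p_i}.$$
Each $\delta_i^k$ is a sum of three consecutive window increments. Hence $\frac1n\sum_{i,k}\|\delta_i^k\|^2\le9Y$. Combining this with (7) and (10), we obtain

$$S_1\le\frac\rho2(1+3P)+\frac{9Y}{2\rho}\le50+150P+Y.\tag{11}$$

*Step 4: conclusion.* Summation by parts, the Cauchy–Schwarz inequality and (8) give $S_2\le47\sqrt Y(2+\sqrt Y)$. By (8) we also have $B:=\frac1n\sum_i\|b_i^{K-1}\|\le47\sqrt Y$. Therefore $S_2+B\le106+94Y$. With (9) and (11),
$$K\big(F(\hat y)-F(x^*)\big)+B\le250P+156 .$$
A non-idle agent outputs $\hat y+b_i^{K-1}/K$. The idle agents form a fraction at most $P/K$, and each has error at most $1$. The mean error is therefore at most $(251P+156)/K$, and $P\ge1$. ∎

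For the lower bound, call a family of subspaces $\mathcal K_i(r)$, $r\in\mathbb Z$, of a finite-dimensional Euclidean space $\mathcal K$ an *arrival system* if it is nondecreasing in $r$ and
$$\mathcal K_i(r)=\{0\}\ \ (r<0),\qquad\mathcal K_i(r)=\mathcal K\ \ (r\ge T),\qquad\mathcal K_j(r)\subseteq\mathcal K_i(r+d_{ij}).$$
Let $Q_i(r)$ be the orthogonal projection onto $\mathcal K_i(r)$, and put $X_i=\sum_{r=0}^{T-1}(I-Q_i(r))$. The symmetric matrix $X_i$ records when each direction reaches agent $i$. The matrices of different agents need not commute.

The next proof uses a maximum of linear functions, as in [14], and a random rotation, as in [15].

**Lemma 5.** *For every arrival system and every $\xi\in\mathcal K$ with $\|\xi\|\le1$,*
$$\mathcal E(T)\ge\frac{q}{48T},\qquad\text{where }q=\frac1n\sum_i\|(X_i-\bar X)\xi\| .$$

*Proof. Step 1: the hard instance.* Let $e_i$ be a unit vector along $(X_i-\bar X)\xi$, or zero if that vector vanishes. Let $w_i=(e_i-\bar e)/2$. Then
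$$\|w_i\|\le1,\qquad\bar w=0,\qquad\frac1n\sum_i\langle X_iw_i,\xi\rangle=q/2.$$

Let $H$ be the direct sum of $3T$ copies of $\mathcal K\oplus\mathcal K$, indexed by $l=1-T,\dots,2T$. Define $x^\circ,g_i\in H$ by letting every block equal $(\xi,\xi)/\sqrt{6T}$ and $(w_i,-w_i)/\sqrt{6T}$, respectively. These vectors have norm at most $1$.

Let $H_i(t)$ be the subspace whose block $l$ is $\mathcal K_i(t-l)\oplus\mathcal K$ for $l\le t$, and zero for $l>t$. It increases with $t$, and

$$H_j(t)\subseteq H_i(t+d_{ij}).\tag{12}$$

Let $g_{i,t}$ be the projection of $g_i$ onto $H_i(t)$. For $0\le t\le2T$,

$$\langle g_{i,t},x^\circ\rangle=\frac1{6T}\sum_{l=1-T}^{t}\big\langle(Q_i(t-l)-I)w_i,\xi\big\rangle=-\frac{\langle X_iw_i,\xi\rangle}{6T}.\tag{13}$$

The vector $g^\circ=\frac1n\sum_ig_{i,2T}$ vanishes on all blocks $l\le T$, because $\bar w=0$. So $g^\circ$ is orthogonal to every $H_i(T)$.

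Let $U:H\to\mathbb R^N$ be a uniformly random isometry and let $0<\eta\le1/(2T)$. Define
$$f_i^t(x)=\frac14\max_{0\le t'\le t}\big\{\langle Ug_{i,t'},x\rangle+\eta(2T-t')\|x\|\big\}+\frac12\max\{\|x\|-1,0\},\qquad f_i=f_i^{2T}.$$
The first term is convex and $\frac12$-Lipschitz. Hence $f_i$ is $1$-Lipschitz and $F$ has a minimizer in the unit ball. The oracle forms its subgradient from the smallest maximizing index $t'$, using the least-norm subgradients of the radial terms. By (13),

$$4F(x^*)\le4F(Ux^\circ)\le-\frac q{12T}+2T\eta.\tag{14}$$

*Step 2: a truncated run.* Fix an algorithm, and run it with $f_i^t$ answering any call that agent $i$ starts at time $t$. Order the calls by time, and within one time by $\prec$. By induction and (12), the decision, query and answer of agent $i$ at time $t$ depend only on the seed and the restriction of $U$ to $H_i(t)$. The same holds for its output, with $t=T$.

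Given these data, for any fixed $w\perp H_i(t)$ the vector $Uw$ is uniform on a sphere in $(UH_i(t))^\perp$. Let $x$ be the query or output, and let $x^\perp$ be its component in that space. For $\|w\|\le1$, Chebyshev's inequality shows that

$$|\langle Uw,x\rangle|\le\eta\|x^\perp\|\tag{15}$$

fails with probability at most $1/(\eta^2(N-\dim H))$. Let $\Omega$ be the event that (15) holds for every query with every $w=g_{i,t'}-g_{i,t}$, $t<t'\le2T$, and for every output with $w=g^\circ$. Then $\Pr(\Omega)\to1$ as $N\to\infty$, uniformly over algorithms.

*Step 3: the two runs agree on $\Omega$.* By (15), at a query $x$ no piece with index $t'>t$ exceeds piece $t$. So $f_i$ and $f_i^t$ return the same value and subgradient.

Let $x'$ be the proximal point returned by $f_i^t$. This function is invariant under orthogonal maps that fix $UH_i(t)$ pointwise. By uniqueness of the proximal point, $x'^\perp$ is a multiple of $x^\perp$. So (15) holds for $x'$ too, and $f_i(x')=f_i^t(x')$. Since $f_i\ge f_i^t$ everywhere, $x'$ is also the proximal point of $f_i$.

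On $\Omega$ the true run therefore coincides with the truncated one. Using the piece $t'=2T$ of each cost, every output satisfies
$$4F(\hat x_i)\ge\langle Ug^\circ,\hat x_i\rangle+2\max\{\|\hat x_i\|-1,0\}\ge-\eta .$$
Off $\Omega$ the error is nonnegative. Compare with (14), let $N\to\infty$, and then let $\eta\to0$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $T\ge1$,*
$$10^{-6}\,\frac{LR}{T}\sum_{t=0}^{T-1}a(t)\ \le\ \mathcal E(T)\ \le\ 10^{6}\,\frac{LR}{T}\sum_{t=0}^{T-1}a(t).$$
*The deterministic Algorithm 1 achieves the upper bound in every dimension.*

*Proof. Upper bound.* If $T<2h$, the error is at most $1\le2\min\{h,T\}/T\le512\Lambda/T$. Otherwise $p_ih\le h+2\min\{r_i,T\}+2\min\{\tau_i,T\}$. Lemmas 2 and 3 then give $Ph\le332\Lambda$. Since $K>T/(4h)$, Lemma 4 bounds the error by $407\cdot4\cdot332\,\Lambda/T$.

*Lower bound.* We apply Lemma 5 to two arrival systems.

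First, $s$ is the maximum of a convex function over a polytope with integer vertices. So it is attained at an integer vector $\phi$. Take $\mathcal K=\mathbb R$, with $\mathcal K_i(r)=\mathbb R$ exactly when $r\ge\phi_i$. This is an arrival system with $X_i=\phi_i$. Hence $s\le48T\mathcal E(T)$.

Second, let $t=\min\{h,T\}-1$ and take $u_j,v_i$ from Lemma 1(a). Let $\mathcal K$ be their span, and set
$$\mathcal K_i(r)=\operatorname{span}\{u_j:d_{ij}\le r\}\ \ (r\le t),\qquad\mathcal K_i(r)=\mathcal K\ \ (r>t).$$
This is an arrival system by the triangle inequality. Since $u_i\in\mathcal K_i(0)$ and $v_i\perp\mathcal K_i(t)$, we have $X_iu_i=0$ and $X_iv_i=(t+1)v_i$. The $X_i$ are symmetric, so
$$\frac1n\sum_i\Big(\big\langle(X_i-\bar X)\bar u,v_i\big\rangle-\big\langle(X_i-\bar X)\bar v,u_i\big\rangle\Big)=(t+1)a(t)\ge\frac{\min\{h,T\}}{256}.$$
Thus $q\ge\min\{h,T\}/512$ for $\xi=\bar u$ or for $\xi=\bar v$.

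Lemma 3 now gives $\Lambda\le(12\cdot512+24)\cdot48\,T\mathcal E(T)\le10^6\,T\mathcal E(T)$. ∎

The next theorem compares the schedules of [1] and [2]. For a connected graph with ordered vertices, let $c$ be the least integer such that every closed walk of length $\ell$ has at least $\ell/c$ descents. The same cycle ratio governs the concurrency of scheduling by edge reversal [16].

**Theorem 2.** *There is an absolute constant $C$ such that, for every connected graph, every order and every $T$,*
$$\mathcal E^{\rm seq}(T)\le\mathcal E^{\rm par}(T)\le C\,c\,\mathcal E^{\rm seq}(T).$$
*On a tree, $c=2$ for every order. On the ring in its natural order, $c=n$ and $\mathcal E^{\rm par}(T)\asymp n\,\mathcal E^{\rm seq}(T)$ for $T\ge n$.*

*Proof.* The left inequality holds because $d^{\rm seq}\le d^{\rm par}$.

Give weight $1-1/c$ to each descent and $-1/c$ to each other step. No closed walk has negative weight. So there is a potential $\phi$ such that $\phi_i-\phi_j$ is at most the weight of the step from $j$ to $i$. Summing along a walk with the fewest descents gives
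$$\phi_i-\phi_j\le d^{\rm seq}_{ij}-d^{\rm par}_{ij}/c .$$
In particular, Lemma 1(c) applies to $\phi$ in the sequential model.

Take a matrix attaining $a^{\rm seq}(t)$, and set to zero the rows and columns with $|\phi_i-\mu|>t$. Every remaining nonzero entry has $d_{ij}^{\rm par}\le3ct$. By Lemma 1(b) and (c), $a^{\rm par}(3ct)\le9a^{\rm seq}(t)$. Hence $\Lambda^{\rm par}\le27c\,\Lambda^{\rm seq}$, and Theorem 1 gives the right inequality.

A closed walk in a tree crosses each edge equally often in both directions, so $c=2$.

On the ring, the walk $1,2,\dots,n,1$ has one descent, and no walk has $n$ consecutive steps without a descent. So $c=n$ and $d^{\rm seq}\le1$, which gives $\Lambda^{\rm seq}\asymp1$. In the parallel model, apply (2) to two opposite arcs, and note that $a(t)=0$ for $t\ge n/2$. This gives $\Lambda^{\rm par}\asymp\min\{n,T\}$. ∎

## VI. Examples

### A. Explicit rates

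Theorem 1 gives the following orders.

| Network and schedule | $\mathcal E(T)/(LR)$ |
|---|---|
| Complete graph, computation times $\tau_i$, no latency | $\frac1n\sum_i\min\{1,\tau_i/T\}$ |
| Ring, parallel rounds | $\min\{1,n/T\}$ |
| Ring, sweeps in the natural order | $1/T$ |
| Hypercube, parallel rounds | $\min\{1,\sqrt{\log n}/T\}$ |
| Directed expander, parallel rounds | $1/T$ |

For the first row, set the columns of $J$ with $\tau_j>t$ to zero, and compare with Lemma 1(d). The optimal error depends on the *mean* computation time. By contrast, a synchronous round takes the maximum of these times, and a sweep takes their sum.

The two ring rows were shown in Theorem 2.

For a symmetric gossip matrix with eigengap $\gamma$, Chebyshev polynomials give $a(t)\le2e^{-t\sqrt\gamma}$. This recovers the communication bound of [6] and gives the upper bound for the hypercube. The matching lower bound is Lemma 1(c), with $\phi$ the Hamming weight. The rate is thus not set by the diameter $\log_2n$.

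In the last row, the graph is assumed to support a doubly stochastic $W$ with $\|W-J\|\le1/2$, so $a(t)\le2^{-t}$. No short return paths between agents are needed.

### B. A slow network without distant groups

In the examples above, the two-group bound (2) gives the right order. This is not true in general.

**Theorem 3.** *For every $T\ge2$ and $\varepsilon\in(0,1/2)$, there is a network with symmetric delays and $\tau_i=1$ that has both of the following properties.*

*(a) Any two disjoint sets of at least $\varepsilon n$ agents are joined by a link of delay one.*

*(b) $a(t)\ge1/4$ for all $t<T$. Hence $\mathcal E(T)\asymp LR$, the order achieved by outputting $0$.*

*Proof.* Let the agents be the points of $\{\pm1\}^D$, with $D$ large, and let $\varrho=1-1/(4T^2)$. Let $\mathsf P(x,y)$ be the probability of obtaining $y$ from $x$ by flipping each coordinate independently with probability $(1-\varrho)/2$.

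We use the reverse isoperimetric inequality of [17]: if $|A|,|B|\ge\varepsilon n$, then
$$\frac1n\sum_{x\in A,\,y\in B}\mathsf P(x,y)\ge\varepsilon^{2/(1-\varrho)}.$$

Put $\kappa=2\varepsilon^{-2/(1-\varrho)}$. Join each pair $x\neq y$ independently with probability $\kappa\mathsf P(x,y)$, which is below $1$ for large $D$. Let $d_{xy}$ be the minimum of $T$ and the distance in this graph. Two given disjoint sets of size at least $\varepsilon n$ have no edge between them with probability at most $e^{-2n}$. There are at most $3^n$ such pairs, so (a) holds with probability tending to $1$.

For (b) we construct a dual certificate. Choose $m$ with $\varrho^m\le1-\varrho$. Every point of $[0,1]$ is within $1-\varrho$ of one of $\varrho,\dots,\varrho^m$. For a polynomial $Q$ of degree less than $T$, Markov's inequality gives $\max_{[0,1]}|Q'|\le2T^2\max_{[0,1]}|Q|$. It follows that
$$|Q(1)|\le2\max_{1\le l\le m}|Q(\varrho^l)|.$$
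By the Hahn–Banach theorem, there are $\nu_1,\dots,\nu_m$ with $\sum_l|\nu_l|\le2$ and $\sum_l\nu_l\varrho^{lk}=1$ for $0\le k<T$. Define
$$Z_{xy}=1-\sum_{l=1}^m\nu_l\big(\langle x,y\rangle/D\big)^l .$$
Each power of $\langle x,y\rangle/D$ is a Gram matrix of unit vectors, so $Z\in3\mathcal Z$. All rows of $Z$ have the same mean, which tends to $1$ as $D\to\infty$.

Let $\zeta_x^2=\sum_{y:\,d_{xy}<T}Z_{xy}^2$. A union bound over paths gives
$$\mathbb E\,\zeta_x^2\le\sum_{k<T}\kappa^k\sum_y\mathsf P^k(x,y)Z_{xy}^2 .$$
Under $\mathsf P^k(x,\cdot)$, the quantity $\langle x,y\rangle/D$ tends to $\varrho^k$ in probability. By the choice of the $\nu_l$, the right side tends to $0$. So we can choose graphs satisfying (a) in which $\zeta_x\le1/10$ for all but $o(n)$ agents. Let $Z'\in3\mathcal Z$ be $Z$ with the exceptional rows set to zero.

Let $W\in\mathcal W_{T-1}$ attain $a=a(T-1)$. Taking orthonormal $u_j$ in the definition of $\|\cdot\|_{\rm av}$ shows that the mean Euclidean norm of the rows of $W$ is at most $\|W\|_{\rm av}\le1+a$. Hence $[W,Z']\le(1+a)/10$, and
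$$3a\ge[J-W,Z']\ge1-o(1)-\frac{1+a}{10}.$$
For large $D$ this gives $a\ge1/4$. Monotonicity of $a(t)$ and Theorem 1 complete the proof. ∎

## VII. Conclusion

For Lipschitz convex costs, the best optimization error on a network is, up to absolute constants, the time average of its best averaging error. The same formula covers sequential sweeps, parallel rounds, directed links and agents of unequal speed. It bounds what a sequential order can gain, and it cannot be replaced by distances between groups of agents.

The result has limits. The constants are large and have not been optimized, and the lower bound needs high dimension. The algorithm uses knowledge of the network and may relay many vectors over one link. Whether the same rate is attainable with one vector per link per round, as in ADMM, remains open.

## References

[1] Z. Liu, F. Guo, W. Wang, and X. Wu, "A distributed parallel optimization algorithm via alternating direction method of multipliers," arXiv:2111.10494, 2021.

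[2] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," *IEEE Conference on Decision and Control*, 2012.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, 2011.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[7] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

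[8] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[9] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[10] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, 2011.

[11] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[12] A. Khukhro, K. Li, F. Vigolo, and J. Zhang, "On the structure of asymptotic expanders," *Advances in Mathematics*, vol. 393, 2021.

[13] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geometric and Functional Analysis*, vol. 8, 1998.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

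[15] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[16] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Transactions on Programming Languages and Systems*, vol. 11, 1989.

[17] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel Journal of Mathematics*, vol. 154, 2006.
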